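# Clustering with Arbitrary Nonnegative Distances to Within a Constant of the Hereditary LP Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study center-based clustering with positive center penalties and arbitrary nonnegative distances. Let $G$ be the largest integrality gap of the standard LP over the sub-instances obtained by deleting objects and candidate centers. We give one randomized polynomial-time algorithm whose expected cost is $O(G)$ times the LP bound, although it is told nothing about the structure of the distances. More precisely, it rounds a fractional solution with penalty cost $F$ and distance cost $C$ at expected cost $O(G+\log\frac1\varepsilon)F+(1+\varepsilon)C$. We also characterize $G$, up to a constant factor, by a pruning property that does not refer to the LP. When the centers are chosen among the objects, the algorithm also comes within a constant of the worst gap over all subsets of the data and all penalty vectors. Passing to subsets is necessary: if infinite distances are allowed and $\mathrm{NP}\ne\mathrm{RP}$, no polynomial-time algorithm rounds within a constant of the worst gap over penalty vectors alone. The constants in our upper bounds are absolute but large.

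## 1 Introduction

Exemplar-based clustering needs only a table of distances, which may be asymmetric and may violate the triangle inequality. Komodakis, Paragios and Tziritas [1] proposed a general method for this setting. It consults an LP relaxation, fixes a center that is stable under perturbations of its penalty, updates the LP, and repeats. The LP also supplies a lower bound that certifies the result. The hope behind the method is that a single procedure will find a good clustering for any kind of distances on which the LP is a good guide.

Worst-case theory does not address this hope. For $n$ objects and unrestricted distances the best possible ratio is $\Theta(\log n)$ [3, 4]. Better ratios are known for particular classes, such as metrics, and each comes from a rounding procedure that exploits the class. A small integrality gap says only that a good clustering exists.

We show that the hope is justified if the LP is also a good guide on the sub-instances of the input. Our algorithm keeps the scheme of fixing centers and re-solving. It replaces the stability rule by two operations, SAMPLE and RETIRE. For nonnegative distances and positive penalties, its expected cost is within a constant factor of the hereditary integrality gap $G$ times the LP bound (Theorems 5 and 6). So every bound on the gap of a class closed under deletions yields an approximation algorithm of the same order, even if the proof of the bound is nonconstructive.

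The analysis also tells us which distances have a small gap. Suppose that any set of centers can be thinned to half its penalty, with the objects paying about $b$ times the distance to their $m$-th nearest original center. Then $G=O(m+\log b)$, and the best such pair determines $G$ up to a constant factor. Thus the redundancy $m$ counts linearly, while the distortion $b$ counts only logarithmically. As one application, we obtain a constant factor when the distance is the minimum of a fixed number of metrics that are not revealed to the algorithm.

Stabilities probe the LP only by changing penalties. It is therefore natural to ask whether a small gap for all penalty vectors would already suffice. It does suffice if it holds on every subset of the data (Theorem 7). If it holds only on the whole data set, rounding to within a constant of it is NP-hard (Theorem 10, which uses infinite distances).

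We prove no guarantee for the original stability rule. Our constants are far too large to compete with specialized algorithms on classes such as metrics.

## 2 Clustering via repeated rounding of a linear program

An instance consists of a set $\mathcal V$ of $n$ objects, a set $\mathcal C$ of candidate centers, distances $d_{pq}\in[0,\infty]$ and penalties $f_q>0$. Write $d(p,Q)=\min_{q\in Q}d_{pq}$, with $d(p,\emptyset)=\infty$, and $f(Q)=\sum_{q\in Q}f_q$. We wish to minimize

$$\operatorname{cost}(Q)=f(Q)+\sum_{p\in\mathcal V}d(p,Q).$$

The standard relaxation is

$$\text{PRIMAL}\equiv\min\ \sum_q f_qy_q+\sum_{p,q}d_{pq}x_{pq}\quad\text{s.t.}\quad\sum_qx_{pq}=1,\qquad 0\le x_{pq}\le y_q .$$

We use the convention $\infty\cdot0=0$ and assume that the optimum is finite. An *exemplar instance* is one with $\mathcal C=\mathcal V$ and $d_{pp}=0$. This is the model of [1, 2].¹

For $A\subseteq\mathcal V$ and $B\subseteq\mathcal C$, let $\mathrm{OPT}(A,B)$ and $\mathrm{LP}(A,B)$ be the integral and fractional optima with objects $A$ and candidates $B$. The *hereditary gap* is the least $G\ge1$ such that

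$$\mathrm{OPT}(A,B)\le G\cdot\mathrm{LP}(A,B)\qquad\text{for all }A,B .$$

We always have $G\le n$, because each object can choose a candidate minimizing $f_q+d_{pq}$, and this minimum is at most the LP value.

Let $d_m(p,B)$ be the distance from $p$ to its $m$-th nearest candidate in $B$, or $\infty$ if $|B|<m$. For an integer $m\ge1$ and a real $b\ge1$, call the instance *$(m,b)$-prunable* if

$$\mathrm{OPT}(A,B)\le\tfrac12f(B)+b\sum_{p\in A}d_m(p,B)\qquad\text{for all }A,B. \tag{1}$$

The *pruning number* $h$ is the infimum of $m+\ln b$ over all such pairs.

**Lemma 1.** *Every instance is $(\lceil2G\rceil,G)$-prunable. In particular, $h\le3G$.*

*Proof.* Let $m=\lceil 2G\rceil$. We may assume that $A\neq\emptyset$ and that the right side of (1) is finite. Put $y_q=1/m$ on $B$ and spread each object evenly over its $m$ nearest candidates. This shows $\mathrm{LP}(A,B)\le f(B)/m+\sum_{p\in A}d_m(p,B)$. Multiplying by $G$ gives (1). Finally, $\lceil2G\rceil+\ln G\le3G$. ∎

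Inequality (1) saves only a factor of two, and it cannot be iterated directly, since the pruned set has lost its redundancy. We will show that it nevertheless forces random sampling to make steady progress.

### 2.1 The algorithm

The input is a feasible solution $(x,y)$ of finite cost and a rate $K\ge1$. Put

$$F=\sum_qf_qy_q,\qquad C_p=\sum_qd_{pq}x_{pq},\qquad C=\sum_pC_p .$$

Give each object the radius $r_p=2C_p$ and the ball $N_p=\{q:d_{pq}\le r_p\}$. Markov's inequality gives $y(N_p)\ge\frac12$. After doubling $y$, the algorithm maintains a set $Q$ of open centers, a set $A$ of active objects, and a vector $y$ with $y(N_p)\ge1$ for all $p\in A$.

**The SAMPLE operation:** Add each candidate $q$ to $Q$ independently with probability $\min(1,Ky_q)$.

**The RETIRE operation:** Offer each active object the option of settling for the open centers, at the discounted price $\pi_p=(d(p,Q)-r_p)^+/K$. Solve

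$$\text{COVER}_Q\equiv\min\ \sum_qf_qy_q+\sum_{p\in A}\pi_ps_p\quad\text{s.t.}\quad y(N_p)+s_p\ge1\ \ (p\in A),\qquad y,s\ge0,$$

where $s_p=0$ if $\pi_p=\infty$. Remove from $A$ every object with $\pi_p=0$ or $s_p>0$, and keep the new $y$. The dual of this program is

$$\max\ \sum_{p\in A}z_p\quad\text{s.t.}\quad\sum_{p\in A:\,q\in N_p}z_p\le f_q\ \ (q\in\mathcal C),\qquad0\le z_p\le\pi_p. \tag{2}$$

```
1: compute r_p and N_p;  y ← 2y;  A ← V;  Q ← ∅
2: while A ≠ ∅ do
3:     Q ← SAMPLE(Q, y)
4:     (A, y) ← RETIRE(A, Q)
5: return Q
```
**Fig. 1:** The algorithm with rate $K$.

Number the rounds $t=0,1,\dots$. At the start of round $t$, let $\tau_t=\sum_qf_qy_q$ and $\rho_t=\sum_{p\in A}r_p$. Both are set to zero after termination. Thus $\tau_0=2F$ and $\rho_0=2C$. Put $S=\sum_t\mathbb E\tau_t$.

Since $1-e^{-u}\le\min(1,u)$, we can couple each SAMPLE with a vector $W$ of independent Poisson variables with means $Ky_q$, in such a way that every $q$ with $W_q>0$ is opened. We regard $W$ as a multiset. Its penalty $f(W)$ and its counts $W(N_p)$ include multiplicities.

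**Lemma 2.** *The expected number of rounds is $O(\log 2n)$. Moreover $\tau_{t+1}\le\tau_t$, $S<\infty$, $\mathbb E\rho_t\le2e^{-Kt}C$, and*

$$\mathbb E f(Q)\le KS,\qquad\mathbb E\sum_pd(p,Q)\le(1+2e^{-K})C+KS. \tag{3}$$

*Proof.* An active object survives a round only if $W(N_p)=0$, which has probability at most $e^{-K}$. This bounds the number of rounds and $\mathbb E\rho_t$.

The old $y$, with $s=0$, is feasible for $\text{COVER}_Q$. So the optimal value $L_t$ of this program satisfies $\tau_{t+1}\le L_t\le\tau_t$, and $S$ is finite. Round $t$ opens centers of expected penalty at most $K\tau_t$, which gives the first inequality in (3).

By complementary slackness, $s_p>0$ implies $z_p=\pi_p$ in an optimal solution of (2). Hence the prices of the objects retired in round $t$ sum to at most $L_t\le\tau_t$. If $\pi_p^*$ is the price of $p$ at retirement, then from that time on

$$d(p,Q)\le r_p+K\pi_p^*,\qquad\text{and}\qquad\sum_p\pi_p^*\le\sum_t\tau_t. \tag{4}$$

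Let $W^0$ be the sample of round 0. The final distance of $p$ is at most $\min\{d(p,W^0),r_p\}+K\pi^*_p$. Put $\xi(r)=\sum_{q:d_{pq}\le r}x_{pq}$. By convexity, $e^{-K\xi}\le1-\xi+e^{-K}$ for $\xi\in[0,1]$. Therefore

$$\mathbb E\min\{d(p,W^0),r_p\}\le\int_0^{r_p}e^{-K\xi(r)}\,dr\le C_p+e^{-K}r_p .$$

Summing over $p$ completes the proof. ∎

It remains to bound $S$.

### 2.2 Slacks and decoupling

We will split the sample into a pruned part $T$ and a discarded part $I$. Prunability will show that every dual solution that is feasible once $T$ is open has much slack on $I$. We need to transfer this slack to the fractional solution itself. The difficulty is that the split depends on the whole sample.

Let $Z$ be compact, and let $\phi:Z\to\mathbb R^{\mathcal C}$ be continuous with $0\le\phi_q\le f_q$. For each multiset $R$ of candidates let $Z(R)\subseteq Z$ be nonempty and closed, with $Z(R')\subseteq Z(R)$ whenever $R\le R'$. For $u\ge0$ define

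$$M(R,u)=\min_{z\in Z(R)}\sum_qu_q\phi_q(z).$$

**Lemma 3.** *Let $W$ have independent Poisson coordinates with means $\mu_q$. Let $W=T+I$ be any split into two multisets, chosen as a function of $W$. Then*

$$\mathbb E\,M(T,I)\le80\,\mathbb E\,M(W,\mu)+\tfrac25\sum_qf_q\mu_q .$$

*Proof.* Let $c_j=2^{1-j}\max_qf_q$. Partition the candidates into classes $\mathcal C_j=\{q:c_j/2<f_q\le c_j\}$, for $j=1,\dots,J$. We pass from $(W,80\mu)$ to $(T,I)$ one class at a time, starting with the most expensive class.

Let $(R^j,u^j)$ equal $(T,I)$ on the classes up to $j$, and $(W,80\mu)$ on the later classes. Let $z^j$ be a minimizer in $M(R^j,u^{j-1})$, selected by a fixed rule. Since $R^j\le R^{j-1}$,

$$M(R^j,u^j)\le M(R^j,u^{j-1})+Y_j\le M(R^{j-1},u^{j-1})+Y_j,$$

where

$$Y_j=\sum_{q\in\mathcal C_j}(I_q-80\mu_q)\,\phi_q(z^j).$$

Summing over $j$ gives $M(T,I)\le80M(W,\mu)+\sum_jY_j$.

Fix $j$. With subscripts denoting restriction to classes, $z^j$ is a function of $(T_{\le j},I_{<j},W_{>j})$. Consider a reference law for the triple $(T_{\le j},I_{\le j},W_{>j})$ under which all coordinates are independent and Poisson, with means $\mu_q/2$, $\mu_q/2$ and $\mu_q$ in the three parts. Under this law $I_j$ is independent of $z^j$. For $\psi\in[0,1]$,

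$$\mathbb E_{\rm ref}\,e^{7\psi I_q}=\exp\big(\tfrac{\mu_q}2(e^{7\psi}-1)\big)\le\exp\big(\tfrac{\mu_q}2(e^7-1)\psi\big)\le\exp(7\cdot80\,\mu_q\psi).$$

Taking $\psi=\phi_q(z^j)/c_j$ shows that $\mathbb E_{\rm ref}\exp(7Y_j/c_j)\le1$.

The reference law arises by drawing $W$ and sending each element of $W_{\le j}$ to $T$ or $I$ by a fair coin. So it gives a triple $(\alpha,\beta,w)$ probability at least $2^{-|\alpha+\beta|}\Pr[W=(\alpha+\beta,w)]$. The true law gives that triple probability at most $\Pr[W=(\alpha+\beta,w)]$. Consequently

$$\mathbb E\big[2^{-|W_{\le j}|}\exp(7Y_j/c_j)\big]\le1 .$$

Jensen's inequality now yields $\mathbb EY_j\le\frac{\ln2}7c_j\sum_{i\le j}\mu(\mathcal C_i)$. For $q\in\mathcal C_i$ we have $\sum_{j\ge i}c_j\le2c_i\le4f_q$. Hence $\sum_j\mathbb EY_j\le\frac{4\ln2}7\sum_qf_q\mu_q$, and $\frac{4\ln 2}{7}<\frac25$. ∎

Now fix the state $(A,Q,y)$ at the start of round $t$, and an integer $m\ge1$ with $K\ge40m$. Call an active object *heavy* if $W(N_p)\ge m$, and *light* otherwise. Define

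$$\Psi=\min_{T\subseteq\operatorname{supp}W}\Big[f(T)+\frac{20}K\sum_{p\text{ heavy}}d(p,Q\cup T)\Big],\qquad X_t=\big(\Psi-\tfrac12f(W)\big)^+. \tag{5}$$

The minimum is finite, because $W$ meets the ball of every heavy object. The quantity $X_t$ measures the failure of the sample to be prunable. It is used only in the analysis, and we set it to zero after termination.

**Lemma 4.** *If $K\ge40m$ then, conditionally on the state at the start of round $t$,*

$$\mathbb E\tau_{t+1}\le\Big(1-\frac1{1600}\Big)\tau_t+\frac{\mathbb EX_t}{80K}.$$

*Proof.* Write $\tau=\tau_t$. Let $Z$ be the set of vectors $z\ge0$, indexed by $A$, whose slacks

$$\phi_q(z)=f_q-\sum_{p\in A:\,q\in N_p}z_p$$

are all nonnegative. This set is compact, since each ball is nonempty. Let $Z(R)$ impose in addition that $z_p\le(d(p,Q\cup R)-r_p)^+/K$ for all $p\in A$. Because $y(N_p)\ge1$, every $z\in Z$ satisfies

$$0\le\sum_qy_q\phi_q(z)\le\tau-\sum_pz_p. \tag{6}$$

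The centers open after SAMPLE include $Q\cup\operatorname{supp}W$. Hence an optimal solution of (2) lies in $Z(W)$. Its value is $L_t\ge\tau_{t+1}$, so (6) gives

$$M(W,Ky)\le K(\tau-\tau_{t+1}). \tag{7}$$

Let $T$ attain the minimum in (5), chosen by a fixed rule, and put $I=W-T$. We bound $M(T,I)$ from below. Take any $z\in Z(T)$.

*Heavy objects.* Adding a candidate $q\in\operatorname{supp}W$ to $T$ cannot improve (5). Therefore

$$\frac{20}K\sum_{p\text{ heavy}}\big(d(p,Q\cup T)-d_{pq}\big)^+\le f_q .$$

If $q\in N_p$, then $d_{pq}\le r_p$, and so $z_p\le(d(p,Q\cup T)-d_{pq})^+/K$. The heavy objects thus reduce the slack of $q$ by at most $f_q/20$.

*Light objects.* By (6), $\sum_{p\text{ light}}z_pI(N_p)\le m\sum_pz_p\le m\tau$.

Together these give $\sum_qI_q\phi_q(z)\ge\frac{19}{20}f(I)-m\tau$. Also $f(T)\le\Psi$, so $f(I)\ge\frac12f(W)-X_t$. Using $\mathbb Ef(W)=K\tau$ and $m\le K/40$, we obtain

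$$\mathbb EM(T,I)\ge\tfrac{19}{40}K\tau-\mathbb EX_t-m\tau\ge\tfrac9{20}K\tau-\mathbb EX_t .$$

On the other hand, Lemma 3 with $\mu=Ky$ and (7) give

$$\mathbb EM(T,I)\le80K(\tau-\mathbb E\tau_{t+1})+\tfrac25K\tau .$$

Comparing the two bounds proves the lemma. ∎

### 2.3 Guarantees

**Theorem 5.** *Let the instance be $(m,b)$-prunable, let $0<\varepsilon\le1$, and let $K\ge\max\{40m,\ \ln(125b/\varepsilon)\}$. The algorithm runs in expected polynomial time, and its output satisfies*

$$\mathbb Ef(Q)\le3202KF+\tfrac\varepsilon2C,\qquad\mathbb E\sum_pd(p,Q)\le3202KF+\big(1+\tfrac\varepsilon2\big)C .$$

*Proof.* Each round solves one LP of polynomial size, so the running time follows from Lemma 2.

We first show that $X_t\le b\rho_t$. Let $B_1$ and $B_2$ be the sets of candidates with $W_q=1$ and with $W_q\ge2$. Open all of $B_2$. This costs at most half of the contribution of $B_2$ to $f(W)$, and it serves within $r_p$ every heavy object whose ball meets $B_2$. Each remaining heavy object has $d_m(p,B_1)\le r_p$, so we can apply (1) to these objects and $B_1$. Since $20/K\le1\le b$, the union of the two solutions shows that $\Psi\le\frac12f(W)+b\rho_t$.

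For round 0 we use only $\tau_1\le\tau_0=2F$. For the later rounds, Lemma 2 gives $\sum_{t\ge1}\mathbb E\rho_t\le3e^{-K}C$. Summing Lemma 4 over $t\ge1$ therefore yields

$$\frac1{1600}\sum_{t\ge1}\mathbb E\tau_t\le2F+\frac{3be^{-K}C}{80K}.$$

Hence $KS\le3202KF+60be^{-K}C$. Substitute this in (3) and use $be^{-K}\le\varepsilon/125$. ∎

Skipping round 0 in the sum is what makes the dependence on $b$ logarithmic. The distortion is charged only to objects that the first sample misses.

**Theorem 6.** *For every instance with nonnegative distances and positive penalties:*

1. *$h/3\le G\le3\cdot10^5\,h$.*
2. *Given $0<\varepsilon\le1$ and a feasible solution with costs $F$ and $C$, run the algorithm for every power of two $K\le2000(n+\ln\frac1\varepsilon)$ and return the cheapest result. Its expected cost is at most*
$$O\big(G+\log\tfrac1\varepsilon\big)F+(1+\varepsilon)C .$$
*In particular, starting from an optimal solution with $\varepsilon=1$ gives expected cost $O(G)\cdot\mathrm{LP}(\mathcal V,\mathcal C)$.*

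*Proof.* The lower bound in part 1 is Lemma 1. For the upper bound, note that prunability passes to sub-instances. Apply Theorem 5 to any sub-instance with finite LP value, taking $\varepsilon=1$ and $K=40(m+\ln b)$. This gives $\mathrm{OPT}\le6404K\cdot\mathrm{LP}$.

For part 2, Lemma 1 shows that Theorem 5 applies whenever $K\ge\max\{120G,\ln(125G/\varepsilon)\}$. Since $G\le n$, one of the rates tried lies between this threshold and twice this threshold. ∎

For exemplar instances there are two further notions of gap, both depending only on the distances. Let $G_{\rm pen}$ be the worst integrality gap of the full instance over all nonnegative penalty vectors. Let $G_{\rm sub}$ be the largest value of $G_{\rm pen}$ over nonempty subsets $U\subseteq\mathcal V$, where $U$ serves as both the objects and the candidates. As before, $1\le G_{\rm sub}\le n$. Infinite penalties may be used in these definitions, because a sufficiently large finite penalty has the same effect on the bound.

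A bound on $G_{\rm sub}$ does not give (1) directly, since every sampled candidate must now be served as an object too. The centers already open make up for this.

**Theorem 7.** *On an exemplar instance, if $K\ge1000\,G_{\rm sub}$ then*

$$\mathbb E\operatorname{cost}(Q)\le12800KF+10C .$$

*Hence the procedure of Theorem 6, started from an optimal solution, has expected cost $O(G_{\rm sub})$ times the LP bound.*

*Proof.* Write $g=G_{\rm sub}$, $m=\lceil2g\rceil$ and $\lambda=K/20$. Then $K\ge40m$. Consider round $t$, with $Q$ the set open at its start. Let $U$ consist of $Q$, $\operatorname{supp}W$ and the heavy objects. Give $U$ the penalties $0$ on $Q$, $\lambda f_q$ on $\operatorname{supp}W\setminus Q$, and $\infty$ elsewhere.

Let $\Lambda$ be the set of active light objects in $\operatorname{supp}W$. Let $D_t$ be the sum of $d(q,Q)$ over the retired objects $q\in\operatorname{supp}W\setminus Q$. Open $Q\cup\Lambda$ fully, and open each other sampled candidate to the extent $\min(1,W_q/m)$. Then:

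- each heavy object can be served fractionally within its ball;
- each object of $Q\cup\Lambda$ serves itself;
- each remaining object of $U$ is retired and can be served by $Q$.

So the LP value on $U$ is at most $\lambda f(W)/m+\lambda f(\Lambda)+\rho_t+D_t$. There is an integral solution costing at most $g$ times as much. Dividing by $\lambda$ and comparing with (5) gives

$$X_t\le g\,f(\Lambda)+\frac{20g}K(\rho_t+D_t). \tag{8}$$

We bound the three terms in turn. An active object $q$ belongs to its own ball, and $W(N_q)$ is Poisson with mean at least $K$. Hence

$$\Pr[q\in\Lambda]\le\mathbb E\big[W_q\mathbf 1_{W(N_q)<m}\big]=Ky_q\Pr[W(N_q)+1<m]\le Ky_q\,e^{m-(1-1/e)K}\le Ky_qe^{-K/2}.$$

Thus $\sum_t\mathbb Ef(\Lambda)\le e^{-K/2}KS$. Lemma 2 gives $\sum_t\mathbb E\rho_t\le3C$. An object lies in $\operatorname{supp}W\setminus Q$ in at most one round, because it is then opened. So (4) gives $\sum_t\mathbb ED_t\le2C+KS$.

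Now sum Lemma 4 over all $t\ge0$ and use (8):

$$\frac S{1600}\le2F+\Big(\frac{ge^{-K/2}}{80}+\frac g{4K}\Big)S+\frac{5g}{4K^2}C .$$

Since $K\ge1000g$, the coefficient of $S$ on the right is at most $1/3200$. It follows that $KS\le6400KF+4C$, and (3) gives the stated bound. The last claim holds because one of the rates tried lies in $[1000g,2000g]$. ∎

## 3 Related work

The scheme of fixing centers and updating an LP is taken from [1], whose objective is also that of affinity propagation [2]. For unrestricted distances, Hochbaum's greedy algorithm [3] has ratio $O(\log n)$ against the LP, and no better order is possible unless $\mathrm P=\mathrm{NP}$ [4]. In particular $G=O(\log n)$, so Theorem 6 is never worse in order. The balls $N_p$ come from the filtering method of Lin and Vitter [5]. They, and later Young [6], keep the distance cost within $1+\varepsilon$ at a loss in the number of centers that is logarithmic in $n$.

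For metrics, constant factors go back to Shmoys, Tardos and Aardal [7], and Hajiaghayi, Mahdian and Mirrokni [9] recently reached the approximation threshold. Byrka and Aardal [8] obtain the tradeoff $(\gamma,1+2e^{-\gamma})$ between penalty cost and distance cost for $\gamma\ge1.678$. Theorem 5 shows that an exponential tradeoff of this kind holds for all nonnegative distances, once the rate exceeds a constant multiple of $G$.

Distances in $\{0,\infty\}$ give weighted set cover. There, sublogarithmic ratios are known when an algorithm for small $\varepsilon$-nets is available [10], or when the shallow-cell complexity is low [11, 12, 13].

The closest earlier work is by Pálvölgyi [14], who relates the integrality gap of weighted transversals in hereditary hypergraph families to the colorability of large edges. His argument also samples from a fractional solution, uses a dual packing of the edges left over, and sums over costs grouped by powers of two. Lemma 3 follows the same pattern, and we claim neither that pattern nor the set-system case of the gap bound as new. Comparing a data-dependent subset with an independent one is also the idea behind sample compression [15] and the spread lemma [16].

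General distances need a further argument, because the hereditary gap of a clustering instance does not control that of its balls. Metric instances have $G=O(1)$, yet metrics with distances 1 and 3 can realize any set system as their balls. The discounted prices in RETIRE and the treatment of heavy objects in Lemma 4 deal with this.

Theorem 6 is analogous to Bansal's algorithm [17], which finds a coloring whose discrepancy is within a logarithmic factor of the hereditary discrepancy. Carr and Vempala [18] show that a gap bound for all objectives yields a distribution over integral solutions, but constructing it requires a rounding algorithm. Feige and Jozeph [19] show, under a complexity assumption, that small gaps need not admit efficient rounding for suitably constructed problems. Theorem 10 gives a limitation of this kind for clustering.

## 4 Applications and limits

We first consider a prescribed number of centers. The $k$-median LP is PRIMAL without penalties and with the constraint $\sum_qy_q\le k$.

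**Corollary 8.** *Suppose we are given $g$ such that the hereditary gap is at most $g$ for every common penalty $\lambda>0$. Suppose the $k$-median LP has value $C\in(0,\infty)$, and let $0<\varepsilon\le1$. In expected polynomial time one can find a set of centers with expected size $O(g+\log\frac1\varepsilon)\,k$ and expected total distance at most $(1+\varepsilon)C$.*

*Proof.* Take $K=\lceil\max\{120g,\ln(125g/\varepsilon)\}\rceil$ and $\lambda=\varepsilon C/(6404Kk)$. An optimal solution of the $k$-median LP has $3202KF\le\varepsilon C/2$. Theorem 5 gives the distance bound, and it gives $\mathbb E|Q|\le\varepsilon C/\lambda=6404Kk$. ∎

Next, suppose that two items count as close when they are close in any one of several representations. Such a distance need not satisfy any relaxed triangle inequality. Call a nonnegative distance $\delta$ *$\beta$-relaxed*, for $\beta\ge1$, if

$$\delta_{pq}\le\beta\max\{\delta_{pq'},\delta_{p'q'},\delta_{p'q}\}\qquad\text{for all }p,p',q,q' .$$

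The $z$-th power of a metric is $3^z$-relaxed.

**Corollary 9.** *Let $d$ be the entrywise minimum of $\ell$ distances, each $\beta$-relaxed. Given only $d$ and the positive penalties, the procedure of Theorem 6 has expected ratio $O(\ell\log2\ell+\log\beta)$ against the LP.*

*Proof.* Let $s=\lceil4\ln4\ell\rceil$ and $m=\ell s$. By Theorem 6, it suffices to show that the instance is $(m,\beta)$-prunable. Fix $A$ and $B$ with $d_m(p,B)$ finite for all $p\in A$. For each $p$ there are an index $i(p)$ and a set $R_p\subseteq B$ of $s$ candidates within $d_m(p,B)$ of $p$ in the $i(p)$-th distance.

For each index separately, scan its objects in increasing order of $d_m(p,B)$. Select $R_p$ if it is disjoint from the sets already selected for that index. Form $T$ by keeping each member of $B$ independently with probability $\frac14$, and then adding one member of every selected set that was missed. Then

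$$\mathbb Ef(T)\le\tfrac14f(B)+\ell\,(3/4)^sf(B)\le\tfrac12f(B).$$

Every $R_p$ meets a selected set $R_{p'}$ of the same index with $d_m(p',B)\le d_m(p,B)$, and $T$ meets $R_{p'}$. So $d(p,T)\le\beta\,d_m(p,B)$ for every outcome, which proves (1). ∎

Finally, we show that Theorem 7 fails if $G_{\rm sub}$ is replaced by $G_{\rm pen}$, and that some constant loss is unavoidable. We use two published results.

- There is $\eta\in(0,1)$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves more than an $\eta$ fraction of the edges monochromatic [20].
- On 3-colorable graphs, the weighted vertex cover LP has integrality gap at most $4/3$ [21].

**Theorem 10.** *There is $c>0$ for which the following holds unless $\mathrm{NP}=\mathrm{RP}$. Fix any integer $j\ge1$ and let $g=(4/3)^j$. No randomized polynomial-time algorithm achieves expected cost at most $g^{1+c}$ times the LP bound on all exemplar instances with distances in $\{0,\infty\}$ and $G_{\rm pen}\le g$. For $j=1$ this holds even under the promise $G_{\rm sub}\le4/3$.*

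*Proof.* Let $H_0$ be a graph with edge set $E_0$ and no isolated vertices. Let $H$ be its Cartesian product with a triangle, and give the vertex $(v,i)$ the weight $w(v,i)=\deg(v)/(6|E_0|)$. These weights sum to one.

If $H_0$ is 3-colorable, then so is $H$: add $i$ to the color of $v$ modulo 3. Independent sets of $H$ are partial proper colorings of $H_0$. In the other case of [20], the uncolored vertices of any such coloring have degree sum greater than $\eta|E_0|$. Every vertex cover of $H$ then weighs more than $\frac23+\frac\eta6$.

*A hitting set instance.* Let $N$ be the vertex set of $H$. We define *rows* in $N^j$ recursively. The only row in $N^0$ is $N^0$ itself. The rows in $N^j$ are the sets

$$(\{u\}\times R)\cup(\{v\}\times R'),$$

where $uv$ is an edge of $H$ and $R,R'$ are rows in $N^{j-1}$. Each row has $2^j$ points, and for fixed $j$ there are polynomially many rows.

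A set hits all rows exactly when the vertices $v$ for which it hits all rows of the fiber $\{v\}\times N^{j-1}$ form a vertex cover of $H$. So, for any costs, the integral optimum is the minimum weight of a vertex cover, with each vertex weighted by the integral optimum of its fiber.

Given a fractional hitting set, let $\nu_v$ be the least mass it places on a row of the fiber of $v$. Then $\nu$ is a fractional vertex cover, and the cost in that fiber is at least $\nu_v$ times the fiber's LP value. By induction and [21], if $H$ is 3-colorable then the gap is at most $(4/3)^j$ for all nonnegative costs.

*The exemplar instance.* The objects are the points of $N^j$ and the rows. The distance from a row to a point outside it is $\infty$, and all other distances are zero. For any penalties, let $\sigma$ be the least penalty of a row.

An open row serves every object, and any open center serves all the points. Hence the integral optimum is the minimum of $\sigma$ and the hitting set optimum. A fractional solution that places mass $\theta\le1$ on rows must place mass at least $1-\theta$ on the points of each row. So the LP value is likewise the minimum of $\sigma$ and the fractional hitting set optimum. Thus $G_{\rm pen}\le g$ when $H_0$ is 3-colorable.

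For $j=1$, the same reasoning applies to every subset of the objects that contains a row, with missing vertices given infinite cost. Subsets containing no row have gap one. Hence $G_{\rm sub}\le4/3$ in this case.

*The reduction.* Give each row penalty 1 and each point $(v_1,\dots,v_j)$ penalty $\prod_iw(v_i)$. Placing mass $2^{-j}$ on every point shows that the LP bound is at most $2^{-j}$. Define $c$ by $(4/3)^{1+c}=\frac43+\frac\eta6$.

If $H_0$ is 3-colorable, the supposed algorithm has expected cost at most $(\frac23+\frac\eta{12})^j$. By Markov's inequality, with probability bounded away from zero it returns a solution of cost at most $(\frac23+\frac\eta6)^j$. In the other case, the recursion for the integral optimum shows that no such solution exists. The algorithm would therefore decide an NP-hard problem with one-sided error. ∎

Since $g^{1+c}/g$ is unbounded, no polynomial-time algorithm rounds within $O(G_{\rm pen})$ of the LP bound unless $\mathrm{NP}=\mathrm{RP}$. Theorem 10 concerns comparison with the LP bound, which is the certificate used in [1]. It does not exclude an $O(G_{\rm pen})$ approximation to the integral optimum by other means.

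## 5 Conclusions

For clustering with nonnegative distances and positive penalties, one sampling and re-solving algorithm attains the hereditary integrality gap up to a constant factor in expectation. That gap is in turn determined, up to a constant factor, by how well redundant sets of centers can be pruned. For exemplar instances it is enough that the LP be accurate for all penalties on every subset of the data. Accuracy on the whole data set alone does not give rounding of the same order, unless $\mathrm{NP}=\mathrm{RP}$.

We leave open the best constant, which Theorem 10 shows to exceed one for $G_{\rm sub}$ under the same assumption. We also do not know whether the guarantee can be attained deterministically, or with a hard bound of $k$ on the number of centers.

## Footnotes

¹ In [1], $f_q$ is written $d_{qq}$ and $y_q$ is identified with $x_{qq}$. The LP value is the same, since we may assume $y_q\le1$ and then raise $x_{qq}$ to $y_q$ at no extra cost. That paper also permits negative entries, which we exclude because our guarantees are multiplicative. Infinite distances correspond to its graph version.
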